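# What one-shot path sampling estimates when the sampler rejects

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous adaptive path sampling estimates a log normalizing function by sorting joint draws and applying the trapezoid rule to one noisy gradient per draw. The method is meant for Markov chain output, but its theory assumes independent draws. We find the limit of the estimator under dependent sampling, with no condition on the mixing rate when the gradient is bounded. The limit is in general wrong: a rejection repeats a draw, and a repeated draw receives a spacing of zero. For Metropolis-adjusted Hamiltonian Monte Carlo on $d$-dimensional product families, the bias is of order $\sqrt d$, and it equals half the bias of one uncorrected leapfrog trajectory. Adaptation with unlimited draws can then turn a flat temperature marginal into one that gives half of the temperature range probability $e^{-c\sqrt d}$. We prove that no reweighting by the multiplicities of a bounded number of neighbors restores consistency, whereas redrawing the temperature once per draw does.

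## 1. Introduction

Path sampling (Gelman and Meng, 1998) recovers the log normalizing constant of a family $q(\theta;\lambda)$ by integrating the conditional mean of $\partial_\lambda\log q$. Yao, Cademartori, Vehtari, and Gelman (2025) turn this identity into an algorithm, continuous adaptive path sampling (CAPS), that can be attached to an existing Markov chain Monte Carlo (MCMC) sampler. Two features of their algorithm matter here:

1. Its *one-shot estimator* sorts the draws by $\lambda$ and weights each one by the distances to its neighbors. It is therefore not an ergodic average.
2. The estimate is fed back into the next sampling density. An additive error in the estimate becomes an exponential distortion of the next marginal of $\lambda$.

For an ordinary Monte Carlo average, replacing independent draws by a valid Markov chain changes the variance and preserves the limit. We ask whether the same is true of the one-shot estimator.

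It is not. A Metropolis–Hastings sampler corrects its proposals by holding some states longer than others, and spacing weights cannot see how long a state was held. Theorem 1 identifies the resulting limit. Theorem 2 computes the bias for Hamiltonian Monte Carlo (HMC) in high dimensions, and Corollary 2 shows that adaptation then creates a bottleneck of the kind it was designed to remove. Proposition 1 rules out the obvious repair, and Theorem 3 justifies one that works.

### 1.1. Previous work

Yao et al. (2025) prove consistency up to a smoothing error, assuming independent draws and smooth conditional moments. An earlier version of their paper (Yao et al., 2020) averages gradients over tied draws. When the tied draws are copies of one state, this gives the estimator studied here.

The trapezoid rule on random nodes goes back at least to Yakowitz et al. (1978). Lewbel and Schennach (2007) establish asymptotic normality with noisy ordinates. Related results for dependent data include Chu and Jacho-Chávez (2012), Chu et al. (2013), and, for kernel weights, Azaïs et al. (2018). Closest to Theorem 1 is the work of Holst and Irle (2001) on nearest neighbor classification. In their dependent models, observations with Lebesgue densities give the same limit as independent data, while the limit for discrete observations depends on tie breaking. MCMC output has a continuous marginal and ties at the same time. We know of no earlier limit theorem for spacing weights in this case.

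It is known that the accepted states of a Metropolis–Hastings chain follow the target tilted by the acceptance probability (Malefaki and Iliopoulos, 2008; Douc and Robert, 2011). Our high-dimensional analysis builds on Beskos et al. (2013). They prove the normal limit of the HMC energy error for product targets, and they observe that the acceptance probability remains state dependent in this limit. We extend the normal limit to joint moves in $(\theta,\lambda)$ and compute what this dependence does to path sampling.

### 1.2. Outline

Section 2 defines the estimator and Section 3 gives its limit. Section 4 treats HMC and adaptation. Section 5 considers repairs, and Section 6 discusses limitations. The longer proofs are in the appendices.

## 2. The one-shot estimator on sampler output

For $\lambda\in[0,1]$, let
$$z(\lambda)=\int q(\theta;\lambda)\,d\theta,\qquad \zeta(\lambda)=\log\frac{z(\lambda)}{z(0)},\qquad U(\theta,\lambda)=\partial_\lambda\log q(\theta;\lambda).$$
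Given a function $b$, the sampler targets
$$\pi(\theta,\lambda)\propto q(\theta;\lambda)e^{-b(\lambda)},\qquad\text{with marginal}\qquad p(\lambda)\propto e^{\zeta(\lambda)-b(\lambda)}.\tag{1}$$
We assume the path sampling identity $\zeta(x)=\int_0^x\mathrm E(U\mid\lambda)\,d\lambda$ throughout.

Let $X_t=(\theta_t,\lambda_t)$, $t\in\mathbb Z$, be a stationary sequence with law $\pi$, and write $U_t=U(X_t)$. Sort $X_1,\dots,X_S$ by $\lambda$, keeping ties in time order. The one-shot estimator is
$$\hat\zeta_S(x)=\sum_{i<S:\ \lambda_{(i+1)}\le x}\big(\lambda_{(i+1)}-\lambda_{(i)}\big)\frac{U_{(i)}+U_{(i+1)}}2 .\tag{2}$$
CAPS takes a smoothed version of $\hat\zeta_S$ as the next $b$, with the aim of making $p$ uniform.

Within a group of tied draws, only the first and the last receive weight in (2). Accordingly, let
$$F_t^-=\mathbf 1\{\lambda_s\ne\lambda_t\text{ for all }s<t\},\qquad F_t^+=\mathbf 1\{\lambda_s\ne\lambda_t\text{ for all }s>t\},$$
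and define
$$m^\pm(\lambda)=\frac{\mathrm E(F_0^\pm U_0\mid\lambda_0=\lambda)}{\mathrm E(F_0^\pm\mid\lambda_0=\lambda)},\qquad m=\frac{m^-+m^+}2 .\tag{3}$$

We measure dependence by $\beta(n)$, the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge n}$ and the product of their laws. Every stationary aperiodic Harris chain satisfies $\beta(n)\to0$ (Bradley, 2005).

## 3. The large-sample limit

**Theorem 1.** *Suppose that:*

1. *The density $p$ is positive almost everywhere on $[0,1]$.*
2. *$\beta(n)\to0$.*
3. *Either (a) $U$ is bounded, or (b) $\mathrm EU^2<\infty$, $p$ is bounded away from zero, and $X_t$ is a function of the state of a stationary Markov chain whose transition operator has norm less than one on mean-zero $L^2$.*

*Then $m^-$ and $m^+$ are well defined almost everywhere and integrable, and*
$$\sup_{0\le x\le1}\left|\hat\zeta_S(x)-\int_0^x m(\lambda)\,d\lambda\right|\to0\quad\text{in probability.}$$

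The proof is in Appendix A. For accept-reject samplers the limit has a simple form.

**Corollary 1.** *Suppose in addition that $X_t$ is a Markov chain that leaves a state $x$ with probability $\alpha(x)$. Suppose also that, for $\pi$-almost every $x$, the law of the new $\lambda$ given a move has no atoms. Write $\bar\alpha(\lambda)=\mathrm E(\alpha\mid\lambda)$. Then*
$$m(\lambda)-\zeta'(\lambda)=\frac{\operatorname{Cov}(\alpha,U\mid\lambda)}{\bar\alpha(\lambda)}.\tag{4}$$
*The estimator is consistent if and only if this covariance vanishes for almost every $\lambda$.*

*Proof.* Almost surely every move produces a value of $\lambda$ that has not occurred before. Hence $F_0^\pm=\mathbf 1\{X_{\pm1}\ne X_0\}$. By stationarity, both $\Pr(X_1=X_0\in dx)$ and $\Pr(X_{-1}=X_0\in dx)$ equal $(1-\alpha(x))\pi(dx)$. Thus $\mathrm E(F_0^\pm\mid X_0)=\alpha(X_0)$, and (3) becomes $m^\pm=\mathrm E(\alpha U\mid\lambda)/\bar\alpha(\lambda)$. □

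**Remarks**

1. If there are no ties, then $m=\zeta'$. Theorem 1 then gives consistency without independence and without smoothness of the conditional moments.

2. Since $0\le\alpha\le1$, the Cauchy–Schwarz inequality gives
$$|m(\lambda)-\zeta'(\lambda)|\le\operatorname{sd}(U\mid\lambda)\sqrt{\frac{1-\bar\alpha(\lambda)}{\bar\alpha(\lambda)}}.\tag{5}$$
Keeping every $j$th draw replaces $\alpha$ by $1-(1-\alpha)^j$. This shrinks the bound, but in general leaves a bias for each fixed $j$.

3. Exact conditional draws of $\theta$ do not remove the problem. Suppose each sweep draws $\theta$ from $\pi(\theta\mid\lambda)$ and then makes a Metropolis step in $\lambda$, with a continuous proposal and acceptance probability $\alpha$. Then $F_0^+$ is independent of $\theta_0$ given $\lambda_0$, so $m^+=\zeta'$. However, $m^-$ is as in Corollary 1, so the bias is half of (4).

### 3.1. A Bernoulli example

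Take $\theta\in\{0,1\}$, $q(\theta;\lambda)=e^{\lambda\theta}$ and $b=0$. Run the independence Metropolis sampler with uniform proposals on $\{0,1\}\times[0,1]$, which is uniformly ergodic. Direct integration gives $\alpha(0,\lambda)=1$ and $\alpha(1,\lambda)=1-\lambda/2$. Therefore
$$\hat\zeta_S(1)\to\int_0^1\frac{(1-\lambda/2)e^\lambda}{1+(1-\lambda/2)e^\lambda}\,d\lambda\approx0.548,\qquad\text{whereas}\qquad\zeta(1)=\log\frac{1+e}2\approx0.620 .$$

## 4. Bias in high dimensions

### 4.1. Hamiltonian Monte Carlo

Consider a geometric bridge between two product distributions on $\mathbb R^d$:
$$q(\theta;\lambda)=\exp\Big(-\sum_{i=1}^dV_\lambda(\theta_i)\Big),\qquad V_\lambda=V_0-\lambda u,\qquad U=\sum_{i=1}^du(\theta_i).$$
When the acceptance rate is bounded below, (5) allows a bias of order $\sqrt d$ at most. We show that HMC attains this order.

The sampler moves $(\theta,\lambda)$ jointly. Each $\theta_i$ has unit mass, and $\lambda$ has mass $M$. The Fisher information for $\lambda$ is of order $d$, and we take $M$ to be at least a large multiple of $d$. A proposal consists of $L=\lfloor T/h\rfloor$ leapfrog steps of size $h=ld^{-1/4}$, the scaling of Beskos et al. (2013). It is rejected if $\lambda$ leaves $[0,1]$ at any step. Otherwise it is accepted with probability $\min(1,e^{-\Delta})$, where $\Delta$ is the energy error.

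To guarantee ergodicity, with probability $1/d$ we instead take an independence Metropolis step. Its proposal density is proportional to $\exp(-c\sum_i|\theta_i|)$, with $c$ as in Theorem 2. This changes $\alpha$ by at most $1/d$.

The bias is determined by a one-dimensional system. Let $(\theta(t),v(t))$ solve $\dot\theta=v$, $\dot v=-V_\lambda'(\theta)$, started from the density proportional to $\exp(-V_\lambda(\theta)-v^2/2)$. Define
$$G=\frac{V_\lambda'(\theta)^2}{24}-\frac{V_\lambda''(\theta)v^2}{12},\qquad\kappa(\lambda)=\frac{l^2}4\,\mathrm E\big([u]_0^T\,[G]_0^T\big),\tag{6}$$
where $[\,\cdot\,]_0^T$ denotes the change along the trajectory. Up to sign, $G$ is the leading correction in the modified Hamiltonian of the leapfrog scheme (Hairer et al., 2006).

For comparison, start from $\pi(\theta\mid\lambda)$ and run one leapfrog trajectory at fixed $\lambda$, with no accept-reject step. Let $\tau(\lambda)$ be the expected change in $U$.

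**Theorem 2.** *Fix $l,T,B,\epsilon>0$, and suppose that:*

1. *$V_0$ and $u$ are real analytic, with bounded derivatives of orders two, three and four.*
2. *For some $c,C>0$, we have $V_\lambda(\theta)\ge c|\theta|-C$ for all $\theta\in\mathbb R$ and $\lambda\in[0,1]$.*
3. *$b$ is real analytic on $\mathbb R$, and $|b'-\zeta'|\le B\sqrt d$ on $[0,1]$.*

*There is a constant $K$, not depending on $b$, with the following property. If $d\ge K$ and $M\ge Kd$, then Corollary 1 applies to the sampler, and the limiting slope $m=m_b$ satisfies*
$$\sup_\lambda\big|m_b(\lambda)-\zeta'(\lambda)-\kappa(\lambda)\sqrt d\,\big|\le\epsilon\sqrt d .\tag{7}$$
*Moreover, $\sup_\lambda|\tau(\lambda)-2\kappa(\lambda)\sqrt d\,|\le\epsilon\sqrt d$.*

The proof is in Appendix B. To leading order, the theorem says that $m_b-\zeta'=\tau/2$. The Metropolis step removes the bias of the integrator, and the spacing weights put half of it back.

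**Remarks**

1. Analyticity serves only to exclude ties that do not come from rejections. It holds when $b$ is a polynomial, or a combination of the Gaussian and logistic kernels used by Yao et al. (2025).

2. The constant is typically nonzero. Along the flow, $\dot G=V_\lambda'V_\lambda''v/4-V_\lambda'''v^3/12$. Integration by parts gives $\mathrm E(u'v\dot G)=\mathrm E(u''V_\lambda'')/4$, so
$$\kappa(\lambda)=\frac{l^2T^2}{16}\,\mathrm E(u''V_\lambda'')+o(T^2)\qquad\text{as }T\to0 .$$
When the target is a power greater than one of the base density, $u$ is a negative multiple of $V_0$. The leading term is then strictly negative for every admissible $V_0$.

### 4.2. Adaptation creates a bottleneck

The leading bias does not depend on $b$, so further adaptation cannot remove it. We give the algorithm a favorable setting: a starting value $b_1$ that may be arbitrarily close to $\zeta$, infinitely many draws per iteration, and an accurate smoother.

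**Corollary 2.** *In Theorem 2, take $B\ge\sup|\kappa|+2\epsilon$, $d\ge K$ and $M\ge Kd$. Let $b_1$ satisfy assumption 3. For $k\ge1$, let $b_{k+1}$ be real analytic with $|b_{k+1}'-m_{b_k}|\le\epsilon\sqrt d$ on $[0,1]$. Then, for every $k\ge2$, the marginal $p_k\propto e^{\zeta-b_k}$ satisfies*
$$\left|\log\frac{p_k(y)}{p_k(x)}+\sqrt d\int_x^y\kappa(\lambda)\,d\lambda\right|\le2\epsilon\sqrt d,\qquad0\le x\le y\le1 .\tag{8}$$

*Proof.* If $b_k$ satisfies assumption 3, then (7) gives $|b_{k+1}'-\zeta'-\kappa\sqrt d|\le2\epsilon\sqrt d$. Hence $b_{k+1}$ satisfies assumption 3 as well. Integrating this inequality gives (8). □

The same proof applies if $m_{b_k}$ is replaced by any pointwise weighted average of $m_{b_1},\dots,m_{b_k}$.

### 4.3. A Gaussian example

Bridge $\text{normal}(0,I)$ to $\text{normal}(0,I/2)$, so that $u=-\theta^2/2$ and $V_\lambda=\omega\theta^2/2$ with $\omega=1+\lambda$. Conservation of energy gives $[G]_0^T=\omega^2[\theta^2]_0^T/8$. The correlation between $\theta(0)$ and $\theta(T)$ is $\cos(T\sqrt\omega)$, so
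$$\kappa(\lambda)=-\frac{l^2}{16}\sin^2\!\big(T\sqrt{1+\lambda}\big).$$
Let $I=\int_{1/2}^{3/4}|\kappa|$, which is positive, and take $\epsilon=I/4$. Comparing $x\le1/2$ with $y\ge3/4$ in (8) yields
$$\int_0^{1/2}p_k(\lambda)\,d\lambda\le2e^{-I\sqrt d/2}\qquad\text{for every }k\ge2 .$$
After one adaptation the sampler has almost stopped visiting the hotter half of the path, and later adaptations do not bring it back.

The constant is not small. Consider a temperature at which $T$ is a quarter period and the acceptance rate has the optimal value $0.651$ of Beskos et al. (2013). The energy error then has limiting standard deviation $s=l^2\omega/4\approx0.905$. The bias in the slope is $s/\sqrt8\approx0.32$ conditional standard deviations of $U$.

## 5. Removing the bias

### 5.1. Local multiplicity weights are not enough

Since the estimator ignores holding times, it is natural to put them back. Let $y_1<\dots<y_n$ be the distinct sampled values of $\lambda$, with multiplicities $N_j$ and gradients $\tilde U_j$. A *window rule* has the form
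$$\sum_{j=k+1}^{n-k}(y_{j+1}-y_j)\,\phi\big((N_i,\tilde U_i)_{|i-j|\le k}\big),\tag{9}$$
where $k\ge1$ and $\phi$ are fixed and $\phi$ has at most polynomial growth. Up to boundary terms, this class contains (2). It also contains the rule that uses the multiplicity-weighted mean of the gradients in each window.

**Proposition 1.** *For every window rule there is a family with $U\in\{0,1\}$ and a reversible, uniformly ergodic sampler for which (9) converges in probability to a number other than $\zeta(1)$.*

The proof is in Appendix C. The correct slope is a ratio of two expectations over accepted states, whereas a bounded window can only produce a polynomial in the law of those states.

### 5.2. Redrawing the temperature

Theorem 1 suggests keeping the estimator and removing the ties. This can be done after the sampler has finished.

> **Algorithm 1: One-shot path sampling with redrawn temperatures**
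>
> **Input:** Draws $(\theta_t,\lambda_t)_{t=1}^S$ targeting (1).
>
> **Output:** An estimate $\hat\zeta_S^*$ of $\zeta$.
>
> **for** $t=1,\dots,S$, independently, **do**
>
> &emsp;Draw $\lambda_t^*$ from a kernel, started at $\lambda_t$, that has no atoms and preserves $\pi(\lambda\mid\theta_t)$;
>
> **return** the estimator (2) computed from $(\theta_t,\lambda_t^*)_{t=1}^S$.

One slice sampling step (Neal, 2003) is a suitable kernel. For a geometric bridge, $q(\theta;\lambda)=q(\theta;0)e^{\lambda U(\theta)}$, one can also draw directly from the conditional, as in the Gibbs scheme of Graham and Storkey (2017). Its density is
$$f_t(y)=\frac{e^{yU_t-b(y)}}{c_t},\qquad c_t=\int_0^1e^{yU_t-b(y)}\,dy .$$
It depends on the draw only through the stored number $U_t$, so no further evaluation of the model is needed.

**Theorem 3.** *(a) Under the assumptions of Theorem 1, $\sup_x|\hat\zeta_S^*(x)-\zeta(x)|\to0$ in probability.*

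*(b) For a geometric bridge with $U$ and $b$ bounded, draw $\lambda_t^*\sim f_t$, and let*
$$\hat\zeta_S^{\rm RB}(x)=\log\frac{\sum_te^{xU_t}/c_t}{\sum_t1/c_t}.$$
*Then, for every $x$ and every input sequence,*
$$\mathrm E\Big(\big(\hat\zeta_S^*(x)-\hat\zeta_S^{\rm RB}(x)\big)^2\,\Big|\,\theta_1,\dots,\theta_S\Big)\le C/S,$$
*where $C$ depends only on the bounds on $U$ and $b$. Consequently, $\hat\zeta_S^*(x)-\zeta(x)=O_p(S^{-1/2})$ whenever the sampler's averages of bounded functions converge at this rate.*

The proof is in Appendix C. Here $\hat\zeta_S^{\rm RB}$ is the continuous form of the Rao-Blackwellized estimator of Carlson et al. (2016). Part (a) covers the sampler of Theorem 2, so redrawing removes the bias (7) entirely.

## 6. Discussion

### 6.1. Limitations

Theorem 2 concerns product families, a fixed trajectory length, and a mass for $\lambda$ that is at least a large multiple of $d$. It takes $S\to\infty$ before $d\to\infty$, and Corollary 2 does not describe the finite-sample adaptive process.

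We have not computed the bias for the no-U-turn sampler in Stan, which selects its next state differently. By (5), the bias is small relative to $\operatorname{sd}(U\mid\lambda)$ whenever repeated states are rare. Our results therefore do not imply that the experiments of Yao et al. (2025) are inaccurate, and they do not contradict their theorem for independent draws.

### 6.2. General recommendations

Convergence diagnostics for the chain will not reveal this bias, because the chain is sampling its target correctly. Users of spacing weights should check the fraction of repeated values of $\lambda$ along the path, which estimates $1-\bar\alpha$ in (5). For tempering, Algorithm 1 requires only one scalar draw per stored state, and we recommend applying it by default.

## References

Azaïs, R., Delyon, B., and Portier, F. (2018). "Integral estimation based on Markovian design." *Advances in Applied Probability*, 50: 833–857.

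Beskos, A., Pillai, N., Roberts, G., Sanz-Serna, J. M., and Stuart, A. (2013). "Optimal tuning of the hybrid Monte Carlo algorithm." *Bernoulli*, 19: 1501–1534.

Bradley, R. C. (2005). "Basic properties of strong mixing conditions. A survey and some open questions." *Probability Surveys*, 2: 107–144.

Carlson, D., Stinson, P., Pakman, A., and Paninski, L. (2016). "Partition functions from Rao-Blackwellized tempered sampling." In *International Conference on Machine Learning*.

Chu, B., Huynh, K., and Jacho-Chávez, D. (2013). "Functionals of order statistics and their multivariate concomitants with application to semiparametric estimation by nearest neighbours." MPRA Paper 79670.

Chu, B. and Jacho-Chávez, D. (2012). "k-nearest neighbor estimation of inverse-density-weighted expectations with dependent data." *Econometric Theory*, 28: 769–803.

Douc, R. and Robert, C. P. (2011). "A vanilla Rao–Blackwellization of Metropolis–Hastings algorithms." *Annals of Statistics*, 39: 261–277.

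Gelman, A. and Meng, X.-L. (1998). "Simulating normalizing constants: From importance sampling to bridge sampling to path sampling." *Statistical Science*, 13: 163–185.

Graham, M. M. and Storkey, A. J. (2017). "Continuously tempered Hamiltonian Monte Carlo." In *Uncertainty in Artificial Intelligence*.

Hairer, E., Lubich, C., and Wanner, G. (2006). *Geometric Numerical Integration*, second edition. Springer.

Holst, M. and Irle, A. (2001). "Nearest neighbor classification with dependent training sequences." *Annals of Statistics*, 29: 1424–1442.

Lewbel, A. and Schennach, S. M. (2007). "A simple ordered data estimator for inverse density weighted expectations." *Journal of Econometrics*, 136: 189–211.

Malefaki, S. and Iliopoulos, G. (2008). "On convergence of properly weighted samples to the target distribution." *Journal of Statistical Planning and Inference*, 138: 1210–1225.

Neal, R. M. (2003). "Slice sampling." *Annals of Statistics*, 31: 705–767.

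Steele, J. M. (1986). "An Efron–Stein inequality for nonsymmetric statistics." *Annals of Statistics*, 14: 753–758.

Yakowitz, S., Krimmel, J. E., and Szidarovszky, F. (1978). "Weighted Monte Carlo integration." *SIAM Journal on Numerical Analysis*, 15: 1289–1300.

Yao, Y., Cademartori, C., Vehtari, A., and Gelman, A. (2020). "Adaptive path sampling in metastable posterior distributions." *arXiv:2009.00471v1*.

— (2025). "Continuous adaptive path sampling for efficient multimodal sampling and marginalization." Preprint, 18 August 2025.

## Appendix A. Proof of Theorem 1

Add $0$ and $1$ to the ends of the sorted list, and call the intervals between successive entries *gaps*. Let $w_t$ be the distance from $\lambda_t$ to its predecessor in the list. Write $F=F^-$ and
$$m_g(\lambda)=\frac{\mathrm E(F_0\,g(X_0)\mid\lambda_0=\lambda)}{\mathrm E(F_0\mid\lambda_0=\lambda)}.$$
The main task is to show that
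$$\sum_{t=1}^Sw_t\,g(X_t)\to\int_0^1m_g(\lambda)\,d\lambda\quad\text{in probability.}\tag{10}$$
We assume $|g|\le1/2$ until Section A.5.

### A.1. Ties are local in time

Let $F_t^n$ indicate that $\lambda_t$ differs from $\lambda_{t-1},\dots,\lambda_{t-n}$. An independent copy of $\lambda_0$ almost surely avoids the countable set $\{\lambda_s:s\le-n\}$. Therefore
$$\Pr(F_0^n\ne F_0)\le\Pr(\lambda_0=\lambda_s\text{ for some }s\le-n)\le\beta(n).\tag{11}$$
It follows that almost surely every sampled value has a first occurrence. Almost surely no first occurrence lies in the set where $\mathrm E(F_0\mid\lambda_0=\lambda)=0$. That set thus has $p$-measure zero, and hence Lebesgue measure zero. So $m_g$ is well defined, and $|m_g|\le1/2$.

### A.2. Long gaps have small total length

Let $\ell_S(R)$ be the total length of the gaps longer than $R/S$. We claim that
$$\lim_{R\to\infty}\limsup_{S\to\infty}\mathrm E\,\ell_S(R)=0 .\tag{12}$$

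Cut $[0,1]$ into $N=\lceil4S/R\rceil$ equal cells. In each cell, at most $n$ of the visit times $t\le S$ have no further visit during $[t+n,S]$. Summing over cells and using stationarity gives
$$\Pr(\lambda_n,\dots,\lambda_{n+S-1}\text{ all miss the cell of }\lambda_0)\le nN/S .$$
Replacing $\lambda_0$ by an independent copy changes this probability by at most $\beta(n)$. The expected $p$-measure of the empty cells is therefore at most $nN/S+\beta(n)$. As $S\to\infty$, this tends to $4n/R+\beta(n)$, which can be made small by choosing first $n$ and then $R$.

Since $p>0$ almost everywhere, sets of small $p$-measure have uniformly small Lebesgue measure. At least half of any gap longer than $R/S$ is covered by empty cells. This proves (12). In particular, the largest gap tends to zero in probability.

### A.3. The noise averages out

Let $\xi_t=g(X_t)-m_g(\lambda_t)$. Then $|\xi_t|\le1$, and by the definition of $m_g$,
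$$\mathrm E\big(F_t\,\xi_t\,\psi(\lambda_t)\big)=0\quad\text{for every bounded measurable }\psi.\tag{13}$$
Fix $R$ and put $Y_t=\min(Sw_t,R)\,\xi_t$. We show that $S^{-1}\sum_tY_t\to0$ in $L^2$.

For a set $I$ of times, define
$$\psi_I(y)=\min\Big(R,\ Sy,\ S\min\{y-\lambda_r:r\in I,\ \lambda_r<y\}\Big),$$
where an empty minimum is infinite. Then $Y_t=F_t^{t-1}\xi_t\,\psi_{\{1,\dots,S\}}(\lambda_t)$.

Near ties are rare, in the sense that
$$a_S:=\sup_j\Pr(0<|\lambda_j-\lambda_0|<R/S)\to0 .$$
Indeed, the probability tends to zero for each fixed $j$. For $|j|\ge n$, it is at most $\beta(n)+\sup_y\Pr(|\lambda_0-y|<R/S)$.

Fix $n$, and take $s,t>n$ with $|s-t|\ge3n$. Let $I=\{1\le r\le S:|r-t|\ge2n\}$, and set
$$Y_j'=F_j^n\,\xi_j\,\psi_I(\lambda_j),\qquad j\in\{s,t\}.$$
We have $F_j\le F_j^{j-1}\le F_j^n$, and $I$ omits fewer than $4n$ times. Hence
$$\Pr(Y_j'\ne Y_j)\le\beta(n)+4na_S .$$

Now consider the block $(X_{t-n},\dots,X_t)$ and the exterior $(X_r)_{|r-t|\ge2n}$. Their joint law is within $3\beta(n)$ of the product of their laws. To see this, detach the past, detach the future, and then rejoin the past to the future, at a cost of at most $\beta(n)$ each time.

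Both $Y_s'$ and the function $\psi_I$ are determined by the exterior. Under the product law, condition on the exterior. By (11) and (13), the conditional mean of $Y_t'$ is at most $R\beta(n)$ in absolute value. Returning to the true law gives $|\mathrm E(Y_s'Y_t')|\le7R^2\beta(n)$, and so
$$|\mathrm E(Y_sY_t)|\le11R^2\beta(n)+16R^2na_S .$$
Only $O(nS)$ pairs $(s,t)$ were excluded. Letting $S\to\infty$ and then $n\to\infty$ proves the $L^2$ convergence.

Finally, $|\sum_tw_t\xi_t-S^{-1}\sum_tY_t|\le\ell_S(R)$. By (12), $\sum_tw_t\xi_t\to0$ in probability.

### A.4. The remaining Riemann sum

For continuous $f$ with $|f|\le1/2$,
$$\mathrm E\sum_tw_t|m_g-f|(\lambda_t)\le R\int|m_g-f|\,p+\mathrm E\,\ell_S(R).$$
Choose $R$ using (12), and then choose $f$ so that $\int|m_g-f|(1+Rp)$ is small. The largest gap tends to zero, so $\sum_tw_tf(\lambda_t)\to\int f$. Thus $\sum_tw_tm_g(\lambda_t)\to\int m_g$ in probability. With Section A.3, this proves (10) for bounded $g$.

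### A.5. Unbounded gradients

Under assumption 3(b), let $P$ be the transition operator, $\Pi$ the projection onto constants, and $\rho\in(0,1)$ a bound for $\|P-\Pi\|$. Then $P=(1-\rho)\Pi+\rho P_1$ with $\|P_1\|\le1$. For an interval $J$, let $A$ denote multiplication by $\mathbf 1\{\lambda\notin J\}$. We obtain
$$\|APA\|\le1-\gamma|J|,\qquad\gamma=(1-\rho)\inf p .$$
The probability that $J$ contains no draw is therefore at most $(1-\gamma|J|)^{S-1}$.

The sum of the squared gaps is the area of the set of pairs $(x,y)$ with no draw between them. Its expectation is thus at most $2/(\gamma S)$. By Cauchy–Schwarz,
$$\mathrm E\sum_tw_t|g(X_t)|\le\big(2\,\mathrm Eg^2/\gamma\big)^{1/2}.\tag{14}$$
For $g\ge0$ in $L^2(\pi)$, apply (10) to $\min(g,k)$. By (14) and monotone convergence, $\int m_g<\infty$. Applying (14) to $(g-k)_+$ and letting $k\to\infty$ extends (10) to $g$, and by linearity to all of $L^2(\pi)$.

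### A.6. Conclusion

Apply (10) to the positive and negative parts of $U\mathbf 1\{\lambda\le x\}$. The resulting sums are monotone in $x$ and have continuous limits, so the convergence is uniform:
$$\sup_x\Big|\sum_tw_tU_t\mathbf 1\{\lambda_t\le x\}-\int_0^xm^-\Big|\to0\quad\text{in probability.}$$
Reversing time and reflecting $[0,1]$ in (10) gives the same statement for the distances to successors, with $m^+$ in place of $m^-$.

The average of the two sums differs from $\hat\zeta_S(x)$ by at most the largest gap times $\max_t|U_t|$. Under 3(a) this tends to zero by Section A.2. Under 3(b) the two factors are $O_p(S^{-1/2})$ and $o_p(S^{1/2})$. □

## Appendix B. Proof of Theorem 2

It suffices to consider an arbitrary sequence along which $d\to\infty$, $M/d\to\infty$, $b$ satisfies assumption 3, and the starting temperature $\lambda$ converges to some $\lambda_*$. Indeed, $\kappa$ is continuous by dominated convergence, so a failure of the uniform statement would produce such a sequence. We write $\kappa_*=\kappa(\lambda_*)$.

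Given $\lambda$, the initial pairs $(\theta_i,v_i)$ are independent and identically distributed. Their density is at most $Ce^{-c|\theta|-v^2/2}$ and converges pointwise along the sequence. Thus $R_i=1+|\theta_i|+|v_i|$ has bounded moments of every order. Constants $C$ depend only on $V_0,u,l,T$ and $B$. Subscripts $j$ and $k$ now count leapfrog steps.

We use an exact identity. Consider one leapfrog step from $x$ to $x'$ for a potential $W$, and put $f(s)=W(x+s(x'-x))$. Expanding both kinetic energies about the half-step momentum shows that the energy error is
$$f(1)-f(0)-\frac{f'(0)+f'(1)}2+\frac{h^2}8\Big(\|\nabla W(x')\|^2-\|\nabla W(x)\|^2\Big),\tag{15}$$
where the norm is given by the inverse mass matrix. The first three terms sum to the trapezoid error $-\frac12\int_0^1s(1-s)f'''(s)\,ds$. The last term telescopes along a trajectory.

### B.1. Trajectories at fixed temperature

Let $(\bar\theta_j,\bar v_j)$ be the leapfrog iterates of one coordinate with $\lambda$ held fixed, and let $\delta$ be their total energy error. The force is globally Lipschitz, and the local truncation error is at most $Ch^3R^2$. The discrete Gronwall inequality gives, for $j\le L$,
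$$|\bar\theta_j|+|\bar v_j|\le CR,\qquad|\bar\theta_j-\theta(jh)|+|\bar v_j-v(jh)|\le Ch^2R^2.\tag{16}$$
By (15), $|\delta|\le Ch^2R^3$. Also, for each initial condition and with $V=V_{\lambda_*}$,
$$\frac\delta{h^2}\to D:=-\frac1{12}\int_0^TV'''v^3\,dt+\frac18\big[(V')^2\big]_0^T=[G]_0^T .$$
The last equality holds because $V'''v^3$ is the time derivative of $V''v^2+(V')^2$.

Next we use reversibility, as in Beskos et al. (2013). The trajectory followed by a momentum flip is a volume-preserving involution. It multiplies the density by $e^{-\delta}$, and it changes the signs of both $\delta$ and $e:=u(\bar\theta_L)-u(\bar\theta_0)$. Hence
$$\mathrm E\delta=\mathrm E\big(\delta(1-\exp(-\delta));\,\delta>0\big),\qquad\mathrm Ee=\mathrm E\big(e\,(1-\exp(-\delta));\,\delta>0\big).$$
For the exact flow, the corresponding involution preserves the density and changes the signs of $D$ and $[u]_0^T$. Dominated convergence therefore gives
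$$\frac{\mathrm E\delta}{h^4}\to\frac12\mathrm ED^2,\qquad\frac{\mathrm Ee}{h^2}\to\frac12\mathrm E\big([u]_0^TD\big)=-\mathrm E\big(u(\theta(0))D\big)=\frac{2\kappa_*}{l^2}.\tag{17}$$
Since $\tau=d\,\mathrm Ee$ and $dh^2=l^2\sqrt d$, this proves the claim about $\tau$.

Let $\bar\Delta=\sum_i\delta_i$ and $Z=(U-\zeta'(\lambda))/\sqrt d$, where $U$ is evaluated at the starting state. By (17) and Lyapunov's central limit theorem, $(Z,\bar\Delta)$ converges in law to a normal pair $(Z_*,\Delta_*)$ with
$$\mathrm EZ_*=0,\qquad\operatorname{Var}\Delta_*=2\,\mathrm E\Delta_*=l^4\,\mathrm ED^2,\qquad\operatorname{Cov}(Z_*,\Delta_*)=-2\kappa_* .\tag{18}$$

We also need a bound on $\bar Q_j=\sum_iu(\bar\theta_{j,i})-\zeta'(\lambda)$. The exact flow preserves the conditional law, so (16) gives $|\mathrm E\bar Q_j|\le Cdh^2$. The summands are independent, and therefore $\mathrm E\bar Q_j^2\le Cd$.

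### B.2. Letting the temperature move

Let $(\theta_j,v_j,\lambda_j,r_j)$ be the joint iterates, where $r_0\sim\text{normal}(0,M)$ has variance $M$ and is the momentum of $\lambda$. The force on $\lambda$ is $Q_j=\sum_iu(\theta_{j,i})-b'(\lambda_j)$. For this subsection and the next, extend $b'$ outside $[0,1]$ by its boundary values. This does not affect acceptance.

Set $\eta=(Md)^{-1/4}$, so that $\eta\sqrt d\to0$ and $\eta\sqrt M\to\infty$. Since $0\le\zeta''\le Cd$,
$$|b'(y)-\zeta'(\lambda)|\le C\sqrt d\qquad\text{whenever }|y-\lambda|\le\eta.\tag{19}$$
Define
$$\Gamma=h\sum_{j=0}^L|\bar Q_j|+|\bar Q_0|+|\bar Q_L|+\eta\sum_iR_i^4+\sqrt d .$$
Then $\mathrm E\Gamma\le C\sqrt d$.

Suppose that $|\lambda_j-\lambda|\le\eta$ for all $j\le k$, where $k\le L$. The joint and fixed-temperature forces on coordinate $i$ differ by at most $C|\theta_{j,i}-\bar\theta_{j,i}|+C\eta R_i$. Gronwall's inequality gives
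$$|\theta_{j,i}-\bar\theta_{j,i}|+|v_{j+1/2,i}-\bar v_{j+1/2,i}|\le C\eta R_i,\qquad j\le k.\tag{20}$$
Together with (19), this yields $|Q_j|\le|\bar Q_j|+C\eta\sum_iR_i^2+C\sqrt d$. Summing the momentum updates, we get
$$|r_{k+1/2}-r_0|\le C_1\Gamma\tag{21}$$
for a constant $C_1$.

The event $\{T(|r_0|+C_1\Gamma)\le\eta M\}$ has probability tending to one. On this event, (21) gives $|\lambda_{k+1}-\lambda_k|\le h\eta/T$. By induction, $|\lambda_k-\lambda|\le\eta$ for all $k\le L$, and (20) and (21) hold along the whole trajectory.

We now compare the joint energy error $\Delta$ with $\bar\Delta$ on this event, using (15). Consider a step with increments $\delta\theta_i$ and $\delta\lambda$. The contribution of coordinate $i$ to $f'''$ is
$$V'''_{\lambda(s)}(\theta_i(s))(\delta\theta_i)^3-3u''(\theta_i(s))\,\delta\lambda\,(\delta\theta_i)^2,$$
where $(\theta_i(s),\lambda(s))$ runs along the segment of the step. By (16), (20) and the bounded derivatives, this differs from its fixed-temperature counterpart by at most $Ch^3\eta R_i^4$. By (19), the trapezoid error of $b$ is at most $Ch\eta\sqrt d$ per step. The telescoped terms differ by at most $Ch^2(\eta\sum_iR_i^2+\Gamma^2/M)$. Altogether,
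$$|\Delta-\bar\Delta|\le C\Big(h^2\eta\sum_iR_i^4+\eta\sqrt d+h^2\Gamma^2/M\Big)\to0\quad\text{in probability.}\tag{22}$$

### B.3. The acceptance tilt

Let $N=r_0/\sqrt M$, a standard normal variable independent of $(Z,\bar\Delta)$. By (21), $r_{k+1/2}/\sqrt M=N+o_p(1)$ uniformly in $k$. Thus $\lambda_k$ is monotone with probability tending to one, and $\sqrt M(\lambda_L-\lambda)=TN+o_p(1)$. Since $N$ has a bounded density, the indicator that the trajectory stays in $[0,1]$ agrees, with probability tending to one, with
$$J=\mathbf 1\{\lambda+TN/\sqrt M\in[0,1]\}.$$
Eventually $\mathrm EJ\ge1/3$, even when $\lambda$ is an endpoint.

Write $a(x)=\min(1,e^{-x})$. Since $\mathrm EZ^2$ is bounded, (18) and (22) give
$$\frac{\operatorname{Cov}(\alpha,U\mid\lambda)}{\bar\alpha(\lambda)\sqrt d}=\frac{\mathrm EJ\;\mathrm E\big(Za(\bar\Delta)\big)+o(1)}{\mathrm EJ\;\mathrm Ea(\bar\Delta)+o(1)}\to\frac{\mathrm E\big(Z_*a(\Delta_*)\big)}{\mathrm Ea(\Delta_*)}.$$
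If $\Delta_*$ is degenerate, both this ratio and $\kappa_*$ are zero. Otherwise, because the mean of $\Delta_*$ is half its variance,
$$\mathrm E(e^{-\Delta_*};\Delta_*>0)=\Pr(\Delta_*<0).$$
The denominator is thus $2\Pr(\Delta_*<0)$. By Gaussian integration by parts, the numerator is
$$\operatorname{Cov}(Z_*,\Delta_*)\,\mathrm Ea'(\Delta_*)=2\kappa_*\Pr(\Delta_*<0).$$
The ratio is $\kappa_*$, which gives (7) once we know that Corollary 1 applies.

### B.4. Checking the assumptions of Corollary 1

The marginal $p$ is continuous and positive, and $\mathrm EU^2<\infty$. By assumption 2, the ratio of $\pi$ to the independence proposal is at most some finite $w$. The transition kernel therefore dominates $\pi/(dw)$, which implies assumptions 2 and 3(b) of Theorem 1.

It remains to exclude atoms in the HMC proposal. With the original $b$, the endpoint $\lambda_L$ is a real analytic function of the initial position and momentum. It is not a function of the position alone: by Section B.3 at $\lambda=1/2$, the sign of $\lambda_L-\lambda$ agrees with that of $r_0$ with probability tending to one.

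Hence there are two momenta whose values of $\lambda_L$ differ by a nonzero analytic function of the position. The zero set of a nonzero real analytic function is Lebesgue null. So, for almost every position, $\lambda_L$ is a nonconstant analytic function of the momentum. Its level sets are then null, and its law has no atoms. □

## Appendix C. Proofs for Section 5

### C.1. Proof of Proposition 1

For $c\in(0,1)$, let
$$\log q(\theta;\lambda)=\min(\theta,\lambda)-(1-c)\theta,\qquad\theta\in\mathbb R .$$
Then $U=\mathbf 1\{\theta>\lambda\}$, $\zeta(\lambda)=c\lambda$, and $\Pr(U=1\mid\lambda)=c$. Taking $b=\zeta$ makes $\lambda$ uniform and independent of $U$.

Let the sampler move with probability $\alpha=1-U/2$, and let each move be an independent draw from the law proportional to $\alpha\pi$. This chain is reversible and uniformly ergodic. At an accepted state, $U=1$ has probability $x=c/(2-c)$. The holding time is $1$ when $U=0$ and is geometric with mean $2$ when $U=1$. The law $\mu_x$ of the mark $(N,U)$ is therefore affine in $x$.

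Condition on the marks in time order. Their empirical law converges to $\mu_x$ together with all moments, since the first and last marks are negligible. The $n$ distinct values of $\lambda$ are independent uniforms. Sorting thus applies a uniform random permutation to the marks, independently of the gaps. Each gap has mean $1/(n+1)$ and second moment $2/((n+1)(n+2))$, and the product of two different gaps has mean $1/((n+1)(n+2))$.

Two disjoint windows form a sample without replacement from the marks, and only $O(n)$ pairs of windows overlap. It follows that the conditional first and second moments of (9) converge to $P(x)$ and $P(x)^2$, where
$$P(x)=\int\phi\,d\mu_x^{\otimes(2k+1)}.$$
So (9) converges in probability to $P(x)$, a polynomial of degree at most $2k+1$.

Consistency requires $P(x)=c=2x/(1+x)$. The polynomial $(1+x)P(x)-2x$ is nonzero, since it equals $2$ at $x=-1$. The rule is therefore consistent for at most $2k+2$ values of $c$. □

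### C.2. Proof of Theorem 3

(a) The sequence $(\theta_t,\lambda_t^*)$ is stationary with law $\pi$. It is obtained from $X_t$ by independent randomization, so its coefficients $\beta(n)$ are no larger. In case 3(b), appending $\lambda_t^*$ to the underlying chain gives a Markov chain with the same bound on its operator norm. Given the original draws, the $\lambda_t^*$ are independent and have no atoms, so almost surely there are no ties. Theorem 1 applies with $F^\pm=1$.

(b) Condition on $\theta_1,\dots,\theta_S$. The densities $f_t$ are bounded above and below by positive constants. Hence the gap containing any fixed point has second moment $O(S^{-2})$, and this remains true after one draw is deleted.

Let $A(y)$ be the gradient attached to the first redrawn point to the right of $y$, with $A(y)=0$ if there is none. Given that this point is at $y+s$, its index is $t$ with probability proportional to the hazard rate
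$$\frac{f_t(y+s)}{1-\int_y^{y+s}f_t}.$$
For $s$ below a fixed constant, this equals $f_t(y)(1+O(s))$ times a factor that does not depend on $t$. The conditional mean of $A(y)$ is therefore $\bar U(y)+O(s)$, where
$$\bar U(y)=\frac{\sum_tU_tf_t(y)}{\sum_tf_t(y)}=\frac d{dy}\hat\zeta_S^{\rm RB}(y).$$
For larger $s$ the same bound holds because $U$ is bounded. The probability of no point to the right of $y$ integrates over $y$ to $O(1/S)$. Thus
$$\mathrm E\int_0^xA(y)\,dy=\hat\zeta_S^{\rm RB}(x)+O(1/S).$$

Deleting the point $\lambda_t^*$ changes $\int_0^xA$ by at most a constant times the gap of the other points that contains it. The Efron–Stein inequality (Steele, 1986) bounds the variance by the sum of the mean squared changes, which is $O(1/S)$.

The same argument applies to left neighbors. The average of the two integrals differs from $\hat\zeta_S^*(x)$ by at most a constant times the gaps at $0$ and $x$. This proves the mean square bound.

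Finally, $e^{xU_t}/c_t$ is bounded above and below, and its expectation under $\pi$ is proportional to $z(x)$. The stated rate follows by taking the logarithm of the ratio of two ergodic averages. □
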